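\documentclass{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\la}{\lambda}
\newcommand{\be}{\beta}
\newcommand{\ep}{\epsilon}
\newcommand{\pa}{\partial}
\newcommand{\di}{{\rm d}}

\allowdisplaybreaks[4]

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}
\newtheorem{problem}{\bfseries Problem}

\title{\LARGE \bf
Proxy Control Barrier Functions: A Short Proof of\\ Feasibility and Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Wang and Xu on Proxy Control Barrier Functions (PCBFs). The theorem assumes a bound on the tracking error, control authority near the boundary of the safe set, a gain inequality, and positive initial barrier values. It asserts that a recursively defined input constraint is feasible throughout the safe set and keeps every solution safe for as long as it exists. The original proof derives a polynomial normal form for all the barrier functions. We avoid it by observing that, wherever the input drops out of the constraint in the safe set, the truncating function may be replaced by the constant one. The recursion then becomes linear and returns exactly the gain inequality. We also give a short proof of the companion theorem on observer-based tracking, for known models with right-invertible input matrices and continuous disturbances.
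\end{abstract}

\section{Introduction}
\label{sec:introduction}
A Control Barrier Function (CBF) turns a state constraint into an affine inequality on the input, which can be enforced by a Quadratic Program (QP) \cite{ames}. Constraints of high relative degree are handled by a chain of such functions, each of which keeps its predecessor non-negative \cite{krsticbement,xiaobelta}. Any design of this kind needs two guarantees: the last inequality must be solvable, and solving it must imply safety.

Solvability is delicate when the coefficient of the input vanishes somewhere in the safe set. For undisturbed systems, Tan, Shaw Cortez and Dimarogonas \cite{tan} resolved this by composing the constraint function with a truncating function. For systems with mismatched disturbances, chains with smooth robustness margins appear in \cite{wangxuEL,kim,wangxiaozhang}. There, however, either the gradient of the constraint function is assumed not to vanish \cite{kim}, or solvability is a hypothesis of the safety theorem \cite{wangxuEL,wangxiaozhang}. The Proxy Control Barrier Function (PCBF) scheme of Wang and Xu \cite{wangxu} combines truncation with robustness margins, and its main result \cite[Theorem 1]{wangxu} provides both guarantees. The only proof known to us is the original one, most of which is spent deriving and then evaluating a multi-index expansion of the barrier functions.

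This note makes two contributions: (i) The main theorem of \cite{wangxu} is proved, under its original hypotheses, without expanding any barrier function; (ii) The second theorem of \cite{wangxu}, on a tracking controller with a Disturbance Observer (DOB) for known models with right-invertible input matrices, is obtained from a single Lyapunov computation. The constructions and the theorems are due to Wang and Xu. What is offered here is shorter proofs, which invoke no result beyond elementary calculus.

Sec.~\ref{sec:motivation} explains the idea and fixes the setting, Sec.~\ref{sec:main} treats the main theorem, Sec.~\ref{sec:dob} treats the DOB-based controller, and Sec.~\ref{sec:conclusion} concludes. The complete proof of the main theorem is Appendix~\ref{proof1}, which does not depend on Sec.~\ref{sec:dob}.

\textit{Notation}: We write $[i]=\{1,\dots,i\}$ and use the Euclidean norm for vectors. Gradients are row vectors, and $L_{g}B=\frac{\pa B}{\pa x}g$. The $j$-th derivative of a function $\chi$ of one variable is $\chi^{(j)}$, with $\chi^{(0)}=\chi$.

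\section{Motivation and Problem Formulation}
\label{sec:motivation}

\subsection{Motivation}
An inequality $\psi_0+\psi_1\nu\geq0$ in an unconstrained input $\nu$ is solvable whenever $\psi_1\neq0$. Hence $\psi_0$ needs to be known only where $\psi_1=0$. In the PCBF scheme, $\psi_0$ is built from a truncating function $\chi$ by repeatedly differentiating and squaring, so its general expression is complicated. Its value at a given point, however, depends on $\chi$ only through finitely many derivatives at that point. At the points of interest, these agree with the derivatives of the constant function $1$. One may therefore run the construction on that constant, and then every derivative with respect to the state is zero.

\subsection{Problem Formulation}
The scheme of \cite{wangxu} applies to strict-feedback systems whose first equation is $\dot x=f_0(x)+g_0(x)z_1$, with $x\in\R^p$ and $z_1\in\R^{p_1}$. A reference $\mu_1$ for $z_1$ is generated by $m\geq1$ integrators. With the tracking error $e=z_1-\mu_1$, this gives the \emph{proxy subsystem}
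\begin{subequations}\label{proxy}
\begin{align}
\dot x&=f_0(x)+g_0(x)\mu_1+g_0(x)e,\\
\dot\mu_j&=\mu_{j+1},\quad j\in[m],
\end{align}
\end{subequations}
where $\mu_j\in\R^{p_1}$ and $\mu_{m+1}=\nu$ is the virtual input. The safe set is
\begin{equation}\label{setc}
\C=\{x\in\R^p:h(x)\geq0\},
\end{equation}
and a separate controller is responsible for the bound
\begin{equation}\label{tube}
\|e(t)\|\leq\rho(t),
\end{equation}
where $\rho:[0,\infty)\to(0,\infty)$ is prescribed. As in \cite{wangxu}, the functions $f_0,g_0,h,\rho$ are sufficiently smooth.

The error $e$, being a difference of states, is continuous. Solutions are understood in the classical sense on their interval of existence $[0,t_f)$, $t_f\leq\infty$, and statements about trajectories refer to this interval. The wording ``for all $t\geq0$'' in \cite{wangxu} is the case $t_f=\infty$. Barrier conditions alone cannot force this case, since $x$ may contain a decoupled coordinate with $\dot\omega=\omega^2$ that does not enter $h$.

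\begin{problem}\label{prob}
Find an affine constraint on $\nu$ that is solvable at every $x\in\C$ and that keeps the solutions of \eqref{proxy} in $\C$ whenever \eqref{tube} holds.
\end{problem}

\section{Feasibility and Safety of the PCBF Design}
\label{sec:main}

\subsection{Barrier Construction}
We recall the solution of Problem~\ref{prob} given in \cite{wangxu}. Fix positive constants $\xi$, $\la_1,\dots,\la_{m+1}$ and $\be_1,\dots,\be_m$. Treat $y_0,\dots,y_{m+1}$ as independent real variables, put $b_0=y_0$, and define
\begin{align}
\M_i&=\frac{\pa b_{i-1}}{\pa x}+\frac1\xi\sum_{j=0}^{i-1}\frac{\pa b_{i-1}}{\pa y_j}\,y_{j+1}\frac{\pa h}{\pa x},\quad i\in[m+1],\label{mi}\\
b_i&=\frac{\pa b_{i-1}}{\pa t}+\M_i(f_0+g_0\mu_1)+\sum_{j=1}^{i-1}\frac{\pa b_{i-1}}{\pa\mu_j}\mu_{j+1}\nonumber\\
&\quad+\la_ib_{i-1}-\frac{\|\M_ig_0\|^2}{2\be_i}-\frac{\be_i}{2}\rho^2,\quad i\in[m].\label{bi}
\end{align}
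Thus $b_i$ is a function of $x,t,\mu_1,\dots,\mu_i$ and $y_0,\dots,y_i$. The admissible inputs form the set
\begin{equation}\label{kbf}
K_{BF}=\{\nu\in\R^{p_1}:\psi_0+\psi_1\nu\geq0\},
\end{equation}
where $\psi_1=\frac{\pa b_m}{\pa\mu_m}$ and
\begin{align}
\psi_0&=\frac{\pa b_m}{\pa t}+\M_{m+1}(f_0+g_0\mu_1)+\sum_{j=1}^{m-1}\frac{\pa b_m}{\pa\mu_j}\mu_{j+1}\nonumber\\
&\quad+\la_{m+1}b_m-\|\M_{m+1}g_0\|\rho.\label{psi0}
\end{align}
These expressions are evaluated at $y_j=\chi^{(j)}(h(x)/\xi)$. Here $\chi:\R\to\R$ is a truncating function in the sense of \cite{tan}: it is $m+1$ times differentiable, $\chi(0)=0$, $\chi'>0$ on $(-\infty,1)$, and $\chi=1$ on $[1,\infty)$. In particular, $\chi(s)$ has the sign of $s$.

\subsection{Safety Guarantee of the Proxy Subsystem}
The next result is \cite[Theorem 1]{wangxu}, with the safety margin made explicit. It is proved in Appendix~\ref{proof1}.

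\begin{theorem}\label{thm:proxy}
For the system \eqref{proxy} and the set \eqref{setc}, assume \eqref{tube} and the following conditions:\\
(i) $L_{g_0}h(x)\neq0$ whenever $0\leq h(x)<\xi$;\\
(ii) $\Gamma(t)\geq0$ for all $t\geq0$, where
\begin{equation*}
\Gamma=\prod_{j=1}^{m+1}\!\la_j-\sum_{j=2}^{m+1}\frac{\be_{j-1}}{2}
\Big(\frac{\di}{\di t}+\la_j\Big)\cdots\Big(\frac{\di}{\di t}+\la_{m+1}\Big)\rho^2;
\end{equation*}
(iii) $b_0,\dots,b_m$ are positive at the initial state at $t=0$.\\
Then $K_{BF}\neq\emptyset$ for all $x\in\C$, $\mu_1,\dots,\mu_m\in\R^{p_1}$ and $t\geq0$. Furthermore, every solution of \eqref{proxy} along which $\nu\in K_{BF}$ whenever $x\in\C$ satisfies
\begin{equation}\label{margin}
\chi\big(h(x(t))/\xi\big)\geq\chi\big(h(x(0))/\xi\big)\exp(-\la_1t)>0
\end{equation}
on $[0,t_f)$. In particular, every Lipschitz continuous controller $\nu\in K_{BF}$ gives $h(x(t))\geq0$ on $[0,t_f)$.
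\end{theorem}

\begin{remark}
The proof in \cite[Appendix A]{wangxu} first shows by induction that each $b_i$ is the sum of a polynomial in $y_1,\dots,y_i$ without constant term, a multiple of $y_0$, and a function of time. It then uses this form to evaluate $\psi_0$ term by term. Step 2 of Appendix~\ref{proof1} replaces both parts by one substitution. The formula for $\psi_1$ in Step 1 and the differential inequality in Step 3 are as in \cite{wangxu}, and are rederived in a line each. A standard first-exit argument then treats all the $b_i$ at once, and uses the input constraint only on $\C$, where it is known to be solvable.
\end{remark}

\begin{remark}
Step 2 shows that where $h\geq\xi$, the set $K_{BF}$ is all of $\R^{p_1}$ if $\Gamma(t)\geq0$ and is empty otherwise. Hence Condition (ii) is necessary for the feasibility assertion as soon as $h\geq\xi$ at some point. If $L_{g_0}h\neq0$ on all of $\C$, one may instead take $\chi(s)=s$ and $\xi=1$. Step 1 then covers all of $\C$ and Step 3 is unchanged, so Conditions (i) and (ii) can be dropped. This is the untruncated variant announced in \cite[Remark 1]{wangxu}.
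\end{remark}

\begin{example}
In the ship-steering problem of \cite[Example 1]{wangxu}, one has $m=1$, $f_0=0$, $g_0=1$, $h=\xi-x^2$, $\xi=\pi^2/81$, $\la_1=6$, $\la_2=1$, $\be_1=20$ and $\rho=0.02$. The coefficient $\psi_1=-2x\chi'(h/\xi)/\xi$ vanishes only at $x=0$, where $\psi_0=\Gamma=\la_2(\la_1-\be_1\rho^2/2)=5.996$. Here the set $\{h\geq\xi\}$ is a single point, and $\chi(h/\xi)$ is not constant on any neighborhood of it. This is why the proof compares derivatives at a point and does not appeal to local constancy.
\end{example}

\section{Safety of the DOB-PCBF Design}
\label{sec:dob}
We turn to the controller of \cite[Sec.~IV]{wangxu}, which enforces \eqref{tube} for
\begin{subequations}\label{plant}
\begin{align}
\dot x&=f_0+g_0z_1,\\
\dot z_i&=f_i+g_iz_{i+1}+d_i,\quad i\in[n].
\end{align}
\end{subequations}
Here $n\geq2$, $z_{n+1}=u$ is the input, the $d_i$ are unknown disturbances, and $f_i,g_i$ are known, sufficiently smooth functions of $x,z_1,\dots,z_i$. The proxy subsystem has $m=n$ and $\mu_1(0)=z_1(0)$, so that $e(0)=0$. The DOB and its filters are
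\begin{subequations}\label{dob}
\begin{align}
\hat d_{i,0}&=\zeta_i+\alpha_iz_i,\quad
\dot\zeta_i=-\alpha_i(f_i+g_iz_{i+1}+\hat d_{i,0}),\label{dob1}\\
\dot{\hat d}_{i,k}&=-T_{i,k}(\hat d_{i,k}-\hat d_{i,k-1}),\quad k\in[n-i],\label{dob2}
\end{align}
\end{subequations}
with constants $\alpha_i,T_{i,k}>0$.

Put $\ep_1=e$ and $w_1=e/(\rho^2-\|e\|^2)$. For $2\leq i\leq n$, put $w_i=\ep_i=z_i-\tau_{i-1}$ and $J_{ij}=\pa\tau_{i-1}/\pa z_j$. With $g_i^\dagger$ a smooth right inverse of $g_i$, the control law is $u=\tau_n$, where
\begin{subequations}\label{law}
\begin{align}
\tau_1&=g_1^\dagger\Big[\frac{\dot\rho}{\rho}e+\mu_2-f_1-\hat d_{1,n-1}-k_1\ep_1-a_1w_1\Big],\\
\tau_i&=g_i^\dagger\Big[\mathcal N_i-f_i-\hat d_{i,n-i}-k_i\ep_i-a_iw_i-g_{i-1}^\top w_{i-1}\nonumber\\
&\qquad\quad+\sum_{j<i}\big(J_{ij}\hat d_{j,n-j}-c_j\|J_{ij}\|^2w_i\big)\Big],
\end{align}
\end{subequations}
and
\begin{align*}
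\mathcal N_i&=\frac{\pa\tau_{i-1}}{\pa t}+\frac{\pa\tau_{i-1}}{\pa x}(f_0+g_0z_1)+\sum_{j=1}^{i}\frac{\pa\tau_{i-1}}{\pa\mu_j}\mu_{j+1}\\
&\quad+\sum_{j<i}\Big[J_{ij}(f_j+g_jz_{j+1})+\!\!\sum_{k=n-i+1}^{n-j}\!\frac{\pa\tau_{i-1}}{\pa\hat d_{j,k}}\dot{\hat d}_{j,k}\Big],
\end{align*}
with $\dot{\hat d}_{j,k}$ given by \eqref{dob2}. The matrix norm may be the induced norm or the Frobenius norm. The definition presupposes that $\tau_1,\dots,\tau_{n-1}$ are continuously differentiable, which is automatic for the Frobenius norm. The controller of \cite{wangxu} corresponds to particular positive values of the gains $a_i$ and $c_j$.

The next result contains \cite[Theorem 2]{wangxu}. It is proved in Appendix~\ref{proof2}.

\begin{theorem}\label{thm:dob}
For the closed loop \eqref{proxy}, \eqref{plant}--\eqref{law}, assume that Conditions (i)--(iii) of Theorem~\ref{thm:proxy} hold and that $\nu$ is a Lipschitz continuous controller with $\nu\in K_{BF}$ for $x\in\C$. Assume also that $g_1,\dots,g_n$ are right-invertible whenever $x\in\C$, that the gains $k_i,a_i,c_j$ are positive, and that the $d_i$ are continuous on $[0,\infty)$. Then each solution admits a continuous function $R:[0,\infty)\to[0,\infty)$ such that
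\begin{equation}\label{emargin}
\|e(t)\|^2\leq\big(1-\exp(-2R(t))\big)\rho(t)^2
\end{equation}
and \eqref{margin} hold on $[0,t_f)$. In particular, \eqref{tube} holds and $x(t)\in\C$ on $[0,t_f)$.
\end{theorem}

\begin{remark}
The proof uses the logarithmic barrier Lyapunov function of \cite{tee} and the nonlinear damping estimate of \cite{kkk}, as does \cite{wangxu}. The difference is that the estimation errors are treated as external signals and left out of the Lyapunov function. This removes the Lyapunov equations for the filters, the induction over the backstepping stages, and the assumption that the $\dot d_i$ are bounded.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
Under the hypotheses of Wang and Xu, feasibility of the PCBF constraint at its singular points follows by running the barrier recursion on a constant. Safety on the interval of existence then follows from one first-exit argument. The DOB-based tracking bound follows from one Lyapunov inequality. Input constraints are not treated here, and the feasibility argument relies on their absence.

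\appendix

\subsection{Proof of Theorem \ref{thm:proxy}}\label{proof1}
Put $b_{m+1}=\psi_0+\psi_1\nu$, so that $K_{BF}=\{\nu:b_{m+1}\geq0\}$. The formulas \eqref{mi}--\eqref{psi0} do not involve $\chi$ until the $y_j$ are evaluated. For \emph{any} $m+1$ times differentiable $\theta:\R\to\R$, let $B_i^\theta$ be $b_i$ evaluated at $y_j=\theta^{(j)}(h(x)/\xi)$. By the chain rule, this evaluation turns $\M_i$ into $\pa B^\theta_{i-1}/\pa x$. Hence $B_0^\theta=\theta(h/\xi)$, and \eqref{bi} and \eqref{psi0} read
\begin{equation}\label{rec}
B^\theta_i=(\D+\la_i)B^\theta_{i-1}-r_i\big(\|L_{g_0}B^\theta_{i-1}\|\big),\quad i\in[m+1].
\end{equation}
Here
\begin{equation*}
\D B=\frac{\pa B}{\pa t}+\frac{\pa B}{\pa x}(f_0+g_0\mu_1)+\sum_{j=1}^m\frac{\pa B}{\pa\mu_j}\mu_{j+1}
\end{equation*}
is the derivative along \eqref{proxy} with $e=0$, while $r_i(s)=\frac{s^2}{2\be_i}+\frac{\be_i}{2}\rho^2$ for $i\in[m]$ and $r_{m+1}(s)=\rho s$. Write $B_i=B_i^\chi$.

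\emph{Step 1: $K_{BF}\neq\emptyset$ where $0\leq h<\xi$.}
In \eqref{rec}, the variable $\mu_i$ occurs only in the term $\frac{\pa B_{i-1}}{\pa\mu_{i-1}}\mu_i$ if $i\geq2$, and only in $(L_{g_0}B_0)\mu_1$ if $i=1$. Therefore
\begin{equation*}
\psi_1=\frac{\pa B_m}{\pa\mu_m}=\dots=\frac{\pa B_1}{\pa\mu_1}=L_{g_0}B_0=\frac{\chi'(h/\xi)}{\xi}L_{g_0}h.
\end{equation*}
This is non-zero by Condition (i), so $K_{BF}$ is a half-space.

\emph{Step 2: $K_{BF}\neq\emptyset$ where $h\geq\xi$.}
At such a point, $\theta=\chi$ and $\theta\equiv1$ give the same values $(y_0,\dots,y_{m+1})=(1,0,\dots,0)$; if $h=\xi$, differentiate $\chi$ from the right. So $B_{m+1}=B^1_{m+1}$ at this point. Started from $B^1_0\equiv1$, the recursion \eqref{rec} produces functions of $t$ alone:
\begin{equation*}
B^1_i=\Big(\frac{\di}{\di t}+\la_i\Big)B^1_{i-1}-r_i(0).
\end{equation*}
Since $r_i(0)=\be_i\rho^2/2$ for $i\in[m]$ and $r_{m+1}(0)=0$, this unrolls to $B^1_{m+1}=\Gamma$. By Condition (ii), every $\nu$ is admissible.

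\emph{Step 3: Safety.}
For every $i\in[m+1]$ we have $r_i(s)\geq\rho s$. Along a solution, \eqref{tube} and \eqref{rec} therefore give
\begin{equation}\label{chain}
\dot B_{i-1}+\la_iB_{i-1}=(\D+\la_i)B_{i-1}+(L_{g_0}B_{i-1})e\geq B_i.
\end{equation}
Let $[0,T)\subseteq[0,t_f)$ be the largest interval on which $B_0,\dots,B_m$ are all positive; $T>0$ by Condition (iii). On this interval $B_0>0$ gives $x\in\C$, so $\nu\in K_{BF}$ and $B_{m+1}\geq0$ as well. By \eqref{chain}, each of the functions $\exp(\la_it)B_{i-1}$, $i\in[m+1]$, is non-decreasing on $[0,T)$. If $T<t_f$, then by continuity $B_0,\dots,B_m$ are positive at $T$ and slightly beyond, which contradicts maximality. Hence $T=t_f$, and the case $i=1$ is \eqref{margin}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:dob}}\label{proof2}
From \eqref{plant} and \eqref{dob1}, $\dot{\hat d}_{i,0}=-\alpha_i(\hat d_{i,0}-d_i)$. Together with \eqref{dob2}, this is a linear time-invariant system driven by $d_i$ alone. So the errors $\delta_i=\hat d_{i,n-i}-d_i$ are restrictions of continuous functions on $[0,\infty)$, whatever the plant does.

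Let $[0,T)\subseteq[0,t_f)$ be the largest interval on which $h(x)>0$ and $\|e\|<\rho$; $T>0$ by Condition (iii) and $e(0)=0$. By \eqref{law}, the arguments of $\tau_{i-1}$ are $t$, $x$, $z_1,\dots,z_{i-1}$, $\mu_1,\dots,\mu_i$, and the $\hat d_{j,k}$ with $j<i$ and $n-i<k\leq n-j$. Thus $\dot\tau_{i-1}=\mathcal N_i+\sum_{j<i}J_{ij}d_j$. Set $\ep_{n+1}=0$ and substitute $z_{i+1}=\tau_i+\ep_{i+1}$ into \eqref{plant}. On $[0,T)$ this gives
\begin{align*}
\dot e-\frac{\dot\rho}{\rho}e&=-k_1\ep_1-a_1w_1-\delta_1+g_1\ep_2,\\
\dot\ep_i&=-k_i\ep_i-a_iw_i-\delta_i+g_i\ep_{i+1}-g_{i-1}^\top w_{i-1}\\
&\quad+\sum_{j<i}\big(J_{ij}\delta_j-c_j\|J_{ij}\|^2w_i\big),\quad 2\leq i\leq n.
\end{align*}
The function
\begin{equation*}
V=-\frac12\log\Big(1-\frac{\|e\|^2}{\rho^2}\Big)+\frac12\sum_{i=2}^n\|\ep_i\|^2
\end{equation*}
has derivative $\dot V=w_1^\top(\dot e-\frac{\dot\rho}{\rho}e)+\sum_{i=2}^nw_i^\top\dot\ep_i$. In this sum, $w_{i-1}^\top g_{i-1}\ep_i$ cancels $-w_i^\top g_{i-1}^\top w_{i-1}$, and the terms $-k_iw_i^\top\ep_i$ are non-positive. To the remaining terms apply $sv-cs^2\leq v^2/(4c)$, with $s=\|w_i\|$ or $s=\|J_{ij}\|\|w_i\|$. The result is
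\begin{equation*}
\dot V\leq W:=\sum_{i=1}^n\Big(\frac{\|\delta_i\|^2}{4a_i}+\sum_{j<i}\frac{\|\delta_j\|^2}{4c_j}\Big).
\end{equation*}
Hence $V(t)\leq R(t):=V(0)+\int_0^tW$, where $R$ is continuous on $[0,\infty)$. This proves \eqref{emargin} on $[0,T)$, and Theorem~\ref{thm:proxy} gives \eqref{margin} there. If $T<t_f$, these two bounds yield $\|e(T)\|<\rho(T)$ and $h(x(T))>0$, which contradicts maximality. Hence $T=t_f$. \hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada.
\newblock Control barrier function based quadratic programs for safety critical systems.
\newblock {\em IEEE Transactions on Automatic Control}, 62(8):3861--3876, 2017.

\bibitem{kim}
K.~H. Kim, M.~Diagne, and M.~Krsti\'c.
\newblock Robust control barrier function design for high relative degree systems: Application to unknown moving obstacle collision avoidance.
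\newblock {\em arXiv:2412.03678}, 2024.

\bibitem{krsticbement}
M.~Krsti\'c and M.~Bement.
\newblock Nonovershooting control of strict-feedback nonlinear systems.
\newblock {\em IEEE Transactions on Automatic Control}, 51(12):1938--1943, 2006.

\bibitem{kkk}
M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c.
\newblock {\em Nonlinear and Adaptive Control Design}.
\newblock Wiley, 1995.

\bibitem{tan}
X.~Tan, W.~Shaw Cortez, and D.~V. Dimarogonas.
\newblock High-order barrier functions: Robustness, safety, and performance-critical control.
\newblock {\em IEEE Transactions on Automatic Control}, 67(6):3021--3028, 2022.

\bibitem{tee}
K.~P. Tee, S.~S. Ge, and E.~H. Tay.
\newblock Barrier {L}yapunov functions for the control of output-constrained nonlinear systems.
\newblock {\em Automatica}, 45(4):918--927, 2009.

\bibitem{wangxiaozhang}
X.~Wang, W.~Xiao, and H.~Zhang.
\newblock Disturbance rejection control barrier functions.
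\newblock {\em arXiv:2508.01601}, 2025.

\bibitem{wangxuEL}
Y.~Wang and X.~Xu.
\newblock Safe control of {E}uler-{L}agrange systems with limited model information.
\newblock In {\em IEEE Conference on Decision and Control}, pages 5722--5728, 2023.

\bibitem{wangxu}
Y.~Wang and X.~Xu.
\newblock Proxy control barrier functions: Integrating barrier-based and {L}yapunov-based safety-critical control design.
\newblock {\em arXiv:2501.03552}, 2025. Numbering and comparisons refer to this version.

\bibitem{xiaobelta}
W.~Xiao and C.~Belta.
\newblock Control barrier functions for systems with high relative degree.
\newblock {\em arXiv:1903.04706}, 2019.

\end{thebibliography}

\end{document}
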